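# A sharp exponent for the input amplitude that guarantees prescribed performance in strict-feedback systems with rate-limited unknown gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescribed performance designs for uncertain strict-feedback (SF) systems usually assume that the actuator is strong enough, or relax the performance bounds when it is not. This study determines how strong it must be as the order $n$ grows. The control gains have unknown signs, are bounded above and away from zero, and are Hölder smooth of order $\alpha$ in time. The remaining uncertainty is triangular with at most linear growth, the state is measured exactly, and all bounds are known and independent of $n$. The least amplitude $U_n$ with which a deterministic causal controller can guarantee a fixed performance bound is shown to satisfy

$$\log U_n=\frac{\pi}{3\sqrt{\nu}}\,n^{3/2}+O(n\log^3 n).$$

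Here $\nu=\alpha$ if the triangular uncertainty is bounded, and $\nu=\min\{\alpha,1\}$ if it may grow linearly. The lower bound holds even for controllers that know the control directions and measure the current plant coefficients. The upper bound is attained by an explicit adaptive model reference controller that has neither piece of information.

## 1. Introduction

The SF form is the standard setting of recursive nonlinear design (Krstić, Kanellakopoulos, & Kokotović, 1995). Prescribed performance control keeps the tracking error of such a system within user-defined bounds without an accurate model (Bechlioulis & Rovithakis, 2014), and even without known control directions (Zhang & Yang, 2019). Building on the modular design of Koivumäki et al. (2022), Shahna, Humaloja, and Mattila (2025) matched an uncertain SF system to a chain-type reference model and controlled that model under amplitude saturation. Their analysis assumes that the excess of the command over the actuator limit stays bounded. It leaves open which limits make the task achievable.

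Available answers mostly concern particular controllers. Hopfe, Ilchmann, and Ryan (2010) and Liberzon and Trenn (2013) gave sufficient feasibility conditions, and Berger, Lê, and Reis (2018) bounded the input of a funnel controller of arbitrary relative degree. Other designs modify the performance bounds during saturation (Ni, Huang, Rovithakis, & Yan, 2026; Trakas & Bechlioulis, 2026). Closest to the present question, Dong, Guo, and Berger (2026) computed the least input required by a scalar second-order plant with matched uncertainty.

High order is known to cause peaking (Sussmann & Kokotović, 1991) and exponentially large learning costs in discrete-time linear control (Chen & Hazan, 2021; Tsiamis et al., 2022). These results do not identify the amplitude that an $n$th-order SF system demands of every controller.

This paper finds the leading term of the logarithm of that amplitude, for the class specified in Assumptions 2.1 and 2.2. Relative to the work above, it contributes the following.

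(1) A lower bound is proved for all deterministic causal controllers, whether nonlinear, adaptive or discontinuous. It rests on a causality inequality for integrator chains.

(2) A linear controller is designed for the reference model. Its poles $-\Lambda e^{c\sqrt j}$ are spaced at the rate that the lower bound dictates.

(3) Adaptive estimators transform the uncertain system into that reference model accurately enough to match the lower bound, including its constant. For Lipschitz gains, the result is $\log U_n\sim\frac{\pi}{3}n^{3/2}$.

(4) It follows that the leading term is set by how fast the uncertainty can change. Unknown signs, the width of the gain interval and the size of bounded disturbances do not affect it.

Section 2 states the problem and the lower bound. Sections 3 and 4 construct the controller, Section 5 combines the bounds, and Section 6 concludes. The proofs are in the appendices.

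**Nomenclature.** Logarithms are natural and $\mathrm i=\sqrt{-1}$. The letter $C$ denotes positive constants that depend only on the data of Section 2.1 and may change between occurrences. Symbols introduced in an appendix are local to it.

## 2. Input amplitude required by an uncertain SF system

### 2.1. Model problem

With $\boldsymbol x_i=[x_1,\dots,x_i]^T$ and $x_{n+1}=u$, consider

$$\dot x_i=g_i(t)x_{i+1}+d_i(\boldsymbol x_i,t),\qquad i=1,\dots,n. \tag{1}$$

The *data* are constants $\alpha,H,R>0$, $\kappa>1$, $D,L\ge0$, $\vartheta\in[0,1)$, and a bounded Lipschitz performance function $o$ with $\inf o>0$. The usual exponentially decaying bound with a positive final value is an example. The data are known to the designer and do not depend on $n$.

**Assumption 2.1.** Let $k=\lceil\alpha\rceil-1$. Each unknown gain $g_i$ is $C^k$ and satisfies

$$\kappa^{-1}\le|g_i(t)|\le\kappa,\qquad |g_i^{(k)}(t)-g_i^{(k)}(t')|\le H|t-t'|^{\alpha-k}.$$

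Each unknown $d_i$ is measurable in $t$ and locally Lipschitz in $\boldsymbol x_i$, locally uniformly in $t$, with

$$|d_i(\boldsymbol x_i,t)|\le D+L\max_{j\le i}|x_j|.$$

**Assumption 2.2.** The reference $x_{1d}$ is Lipschitz with $|x_{1d}|,|\dot x_{1d}|\le R$. Initially, $|x_1(0)-x_{1d}(0)|\le\vartheta o(0)$ and $|x_i(0)|\le R$ for $2\le i\le n$.

A *controller* is a deterministic rule that computes $u(t)$ from the histories of the state and the reference on $[0,t]$, and whose closed loop has a unique solution on every interval $[0,T]$. The objective is

$$|x_1(t)-x_{1d}(t)|<o(t)\qquad\text{for all }t\ge0. \tag{2}$$

Let $U_n$ be the infimum of all $U$ for which one controller achieves (2) and $|u|\le U$ in every case allowed by Assumptions 2.1 and 2.2. Define

$$\nu=\begin{cases}\alpha,&L=0,\\ \min\{\alpha,1\},&L>0,\end{cases}\qquad c=\frac{\pi}{2\sqrt\nu}. \tag{3}$$

### 2.2. A limit for all causal controllers

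The lower bound needs only the linear plants

$$\dot x_i=g_i(t)x_{i+1}+a_i(t)x_i,\qquad \boldsymbol x_n(0)=[0,R,0,\dots,0]^T,\qquad x_{1d}=0, \tag{4}$$

that satisfy Assumption 2.1 and belong to one of two families:

- **(G)** if $\nu=\alpha$, those with $a_i=0$ and $1\le g_i\le1+1/n$;
- **(D)** if $L>0$ and $\nu=1$, those with $g_i=1$ and $0\le a_i\le L$.

At least one family always applies. An assignment of inputs to these plants is *nonanticipative* if two plants whose coefficients agree on $[0,t]$ receive the same input almost everywhere on $[0,t]$. Every controller defines such an assignment, even if it also measures $g_i$ and $a_i$.

**Theorem 2.1.** *There is $n_0$, depending only on the data, with the following property for $n\ge n_0$. If a nonanticipative assignment achieves (2) and $|u|\le U$ on an applicable family (G) or (D), then*

$$\log U\ge\frac{\pi}{3\sqrt\nu}\,n^{3/2}-3n\log^3n. \tag{5}$$

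**Proof.** See Appendix A.

**Remark 2.1.** The following heuristic explains the constant. If subsystem $j$ works at frequency $e^{\xi_j}$, a fraction $e^{-\nu\xi_j}$ of its input cannot be predicted. Lemma A.1 indicates that rejecting this fraction requires $\xi_{j+1}-\xi_j\gtrsim\pi^2/(8\nu\xi_j)$. Hence $\xi_j\gtrsim c\sqrt j$, and $\sum_{j\le n}\xi_j\gtrsim\frac23cn^{3/2}$.

## 3. Designing the controller for the reference model

### 3.1. Pole placement

Let $N=n+1$, where the extra state will be $u$. For $\Lambda>0$, put

$$\lambda_j=\Lambda e^{c\sqrt j},\qquad p(s)=\prod_{j=1}^N\Big(1+\frac s{\lambda_j}\Big)=\sum_{j=0}^Np_js^j .$$

The amplitude scale, frequency and relative tolerance of subsystem $j$ are

$$A_j=\frac1{p_{j-1}},\qquad \omega_j=\frac{A_{j+1}}{A_j},\qquad \mu_j=e^{-\nu c\sqrt j}.$$

Thus $A_1=1$. Appendix B verifies that

$$\frac{\lambda_j}N\le\omega_j\le N\lambda_j,\qquad \omega_{j+1}\ge\Big(1+\frac1N\Big)\omega_j,\qquad A_{j+1}\le\lambda_1\cdots\lambda_j. \tag{6}$$

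### 3.2. Inverse dynamic feedback

The reference model is the disturbed chain

$$\dot z_j=z_{j+1}+w_j,\qquad j=1,\dots,N, \tag{7}$$

with input $z_{N+1}$. Let $q=\lceil\nu\rceil$ and $P_i(s)=p(s)(1+s/\omega_i)^q$. Let $P_i^-$ be the sum of the terms of $P_i$ of degree less than $i$, and put $T_i=P_i^-/P_i$. The feedback is

$$z_{N+1}=-\sum_{i=1}^N\Big(s^{N+1-i}T_i(s)\,z_i-s^{N-i}T_i(s)\,z_{i+1}\Big). \tag{8}$$

All filters in (8) are stable and strictly proper, and they start from rest.

Assigning a separate response to each disturbance follows the disturbance-feedback viewpoint of, e.g., Wang, Matni, and Doyle (2019). Square-root spacing of logarithmic pole locations is known from rational approximation (Trefethen, Nakatsukasa, & Weideman, 2021).

### 3.3. Stability of the reference model

**Theorem 3.1.** *For every $\Lambda>0$ and locally bounded $w_i$, the solution of (7)–(8) satisfies, for $1\le j\le N+1$ and $t\ge0$,*

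$$\frac{|z_j(t)|}{A_j}\le CN^{3+\nu}\max_{i\le N}\frac1{\mu_i}\left(\frac{|z_i(0)|}{A_i}+\frac{\|w_i\|_{L^\infty(0,t)}}{A_{i+1}}\right), \tag{9}$$

*where $C$ depends only on $\nu$.*

**Proof.** See Appendix B.

## 4. Designing adaptive estimators for the uncertain SF system

### 4.1. Normalization and start-up

Let $e=x_1-x_{1d}$ and $o_*=\frac12(1-\vartheta)\inf o$. Replace $x_1$ by $\big(e(t)-e(0)o(t)/o(0)\big)/o_*$, and divide $x_2,\dots,x_n,u$ by $o_*$. The system keeps the form (1), with the same gains and the same $L$, and with new constants $D,R$. Now $x_1(0)=0$, and $|x_1|\le1$ implies (2). The design is written in these variables.

Take $\Lambda=N^K$, where $K$ is a large constant. Set

$$\varepsilon=N^{-7-\nu},\quad \gamma=\frac{\varepsilon}{N^2},\quad B_j=\gamma\mu_jA_j,\quad \varpi_j=\frac{B_{j+1}}{B_j}\ \ (j\ge1),\quad \varpi_0=\frac{\varpi_1}{N^2}.$$

First, apply $u=e^{\varpi_0t-N^2}$ until the first time $t_1$ at which $|x_1|=\gamma$. This gives an estimate $\hat G=\gamma\varpi_0^n/u(t_1)$ of $|g_1\cdots g_n|$. Then, until $t_*=t_1+1/\varpi_0$, apply

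$$u=e^{\varpi_0t-N^2}+\frac{Z^{(n)}(t)}{\hat G},\qquad Z(t)=\sum_{l=1}^nB_l\varpi_l^{1-l}e^{\varpi_l(t-t_*)}. \tag{10}$$

This excites each subsystem on its own time scale. At $t_*$ the clock is reset to zero. From then on, $x_N=u$ is a controller state, continued from its current value and driven by $x_{N+1}=\dot u$. Accordingly, put $g_N=\hat g_N=1$ and $d_N=0$.

### 4.2. Gain estimators

Let $\chi$ be the distribution function of a sum of $N+1$ independent variables, each uniform on $[0,1/(N+1)]$. It is nondecreasing and $C^N$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and satisfies $|\chi^{(m)}|\le(2N+2)^m$ for $m\le N$.

For a past interval $I$ on which $x_{i+1}$ stays away from zero, let $\mathcal E_i(I)$ be the least-squares polynomial fit of degree at most $k$ to $\dot x_i/x_{i+1}$ on $I$. It is determined by the recorded trajectory. Write

$$h_i=N^5/\omega_i,\qquad G_j=\hat g_1\cdots\hat g_{j-1},\qquad G_1=1.$$

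For $i\le n$, start with $Q_{i,-1}=Q_{i,0}=Q_{i,1}=\mathcal E_i([-1/\omega_i,0])$. At time $mh_i$, $m\ge2$, select the leftmost closed interval $I\subset[(m-1)h_i,mh_i]$ of length $N^{-4}/\omega_i$ on which

$$|G_{i+1}x_{i+1}|\ge A_{i+1}/(20N), \tag{11}$$

and set $Q_{i,m}=\mathcal E_i(I)$. Appendix C proves that this interval exists. On $[mh_i,(m+1)h_i]$, $m\ge0$, the estimate is

$$\hat g_i=Q_{i,m-1}+\chi(t/h_i-m)\,(Q_{i,m}-Q_{i,m-1}). \tag{12}$$

It is $C^N$, and its derivatives are available to the controller.

### 4.3. Transformation into the reference model

The phase-variable transformation (Silverman, 1966) of the estimated chain is

$$z_j=\sum_{l\le j}\Theta_{jl}x_l,\qquad \Theta_{11}=1,\qquad \Theta_{j+1,l}=\dot\Theta_{jl}+\hat g_{l-1}\Theta_{j,l-1}, \tag{13}$$

where entries outside $1\le l\le j\le N+1$ are zero. Then $\Theta_{jj}=G_j$, and $z$ satisfies (7) with

$$w_j=\sum_{l\le j}\Theta_{jl}\big[(g_l-\hat g_l)x_{l+1}+d_l\big]. \tag{14}$$

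To keep the estimators excited, $z_1$ is made to follow

$$r(t)=\frac1{4N}\sum_{l=1}^nA_l\omega_l^{1-l}\chi(t/h_l)\sin(\omega_lt). \tag{15}$$

The errors $\tilde z_j=z_j-r^{(j-1)}$ also satisfy (7). The controller applies (8) to $\tilde z$ and solves the last row of (13) for $\dot u$.

### 4.4. Performance of the complete framework

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There are $K$ and $n_0$, depending only on the data, such that for $n\ge n_0$ the above controller is well defined and achieves (2). Moreover,*

$$\log\sup_t|x_{i+1}(t)|\le\frac{\pi}{3\sqrt\nu}\,i^{3/2}+Ci\log n,\qquad i=1,\dots,n. \tag{16}$$

**Proof.** See Appendix C.

## 5. The amplitude law

### 5.1. Main result

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, with fixed data and $n\to\infty$,*

$$\log U_n=\frac{\pi}{3\sqrt\nu}\,n^{3/2}+O(n\log^3n). \tag{17}$$

*The same formula holds if the controller also measures the current gains. If $L>0$, it holds with $\nu=1$ for the subclass $g_i\equiv1$.*

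**Proof.** Theorem 2.1 gives the lower bound in each setting, and (16) with $i=n$ gives the upper bound. For the last statement, take $\alpha=1$ and use family (D). ∎

**Corollary 5.1.** *Let a controller achieve (2) in every case allowed by Assumptions 2.1 and 2.2, with or without an input limit. For $n_0\le i\le n$, the worst-case amplitude of $x_{i+1}$ is at least*

$$\exp\Big(\frac{\pi}{3\sqrt\nu}i^{3/2}-3i\log^3i\Big).$$

**Proof.** Extend each plant (4) of order $i$ by $n-i$ unperturbed integrators. Then $x_{i+1}$ is a nonanticipative input for the plant of order $i$, and Theorem 2.1 applies. ∎

By (16), the controller of Section 4 attains this exponent to leading order simultaneously for all states with $i\gg\log^2n$.

### 5.2. Parameter sensitivity analysis

Table 1 lists the cases of (17).

**Table 1.** Limit of $n^{-3/2}\log U_n$.

| Gains | Uncertainty $d_i$ | Limit |
|---|---|---|
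| Hölder of order $\alpha>0$ | bounded | $\pi/(3\sqrt\alpha)$ |
| Hölder of order $\alpha\le1$ | linear growth | $\pi/(3\sqrt\alpha)$ |
| Hölder of order $\alpha\ge1$, or $g_i\equiv1$ | linear growth | $\pi/3$ |

The limit is independent of $H,\kappa,D,R,\vartheta$ and $o$. It depends on $L$ only through whether $L>0$.

Constant gains satisfy Assumption 2.1 for every $\alpha$. Hence unknown constant gains of unknown sign, together with bounded $d_i$, need an amplitude of at most $\exp(o(n^{3/2}))$. Allowing the gains to drift at any fixed positive Lipschitz rate raises the requirement to $\exp((\pi/3+o(1))n^{3/2})$.

The result also limits modular designs. If each subsystem enlarges the worst-case signal amplitude by at most a factor $M_n$, then (2) forces $\log M_n\ge(\frac{\pi}{3\sqrt\nu}-o(1))\sqrt n$. A factor that is constant or polynomial in $n$ is therefore impossible.

## 6. Conclusion

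For SF systems with Hölder time-varying gains and triangular uncertainty of at most linear growth, the least amplitude that guarantees prescribed performance was determined to leading order in the exponent. Perfect measurement of the gains cannot improve this exponent, and adaptive model matching attains it without known control directions.

The result is asymptotic in the order and does not size low-order actuators. The upper bound uses noise-free state measurements and does not cover general state-dependent gains. Those extensions, and the exact second term in (17), are not settled here.

## Appendix A. Proof of Theorem 2.1

The first lemma uses the subharmonic method behind Bode-type limitations (Boyd & Desoer, 1985). It will be applied to the difference of two trajectories, so the controller need not be linear.

**Lemma A.1.** *There are absolute constants $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$, and let $m\ge2\eta^{-1}\log(1/\eta)$ be an integer. Suppose that $y_{-m},\dots,y_m$ are locally absolutely continuous on $[0,\infty)$, with $y_j(0)=0$, $|y_j|\le e^{\eta j^2}$ and*

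$$\dot y_0=y_1+w,\qquad \dot y_j=y_{j+1}\quad(-m\le j<m,\ j\ne0).$$

*If $w$ is integrable, has one sign and is supported in $[0,1]$, then*

$$\|w\|_1\le C\eta^{-3}e^{-\pi^2/(16\eta)}.$$

**Proof.** Assume $\delta=\|w\|_1>0$. Let $Y_j,W$ be the Laplace transforms, and put $F_-=sY_0$ and $F_+=Y_1$. Then

$$F_--F_+=W,\qquad F_-=s^{1+j}Y_{-j}\ \ (0\le j\le m),\qquad F_+=s^{1-j}Y_j\ \ (1\le j\le m).$$

Regard these as functions of $\zeta=\xi+\mathrm i\theta=\log s$, with $|\theta|<\pi/2$. Since $|Y_j|\le e^{\eta j^2}/\operatorname{Re}s$, we have $|F_\mp|\le e^{\pm j\xi+\eta j^2}/\cos\theta$.

Let $X=2\log(1/\eta)$, $\theta_0=\pi/2-2\eta$ and $\mathcal R=\{|\xi|\le X,\ |\theta|\le\theta_0\}$. Choosing the admissible $j$ nearest to $|\xi|/(2\eta)$ gives

$$|F_\pm|\le C\eta^{-1}e^{-\xi^2/(4\eta)} \tag{18}$$

within distance $\eta^2$ of $\mathcal R\cap\{\pm\xi\ge0\}$. On a disc of radius $\eta^2$ centered in $\mathcal R$, the quantity $\xi^2/(4\eta)$ varies by $O(1)$. Cauchy's estimate therefore gives $|F_\pm'|\le C\eta^{-3}e^{-\xi^2/(4\eta)}$ on the respective halves of $\mathcal R$. Also $|W|\le\delta$ and $|W'|\le\delta\eta^{-2}$.

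The Wronskian

$$V=F_-'W-F_-W'=F_+'W-F_+W'$$

can be estimated on each half by the corresponding expression. Thus, throughout $\mathcal R$,

$$|Ve^{\zeta^2/(4\eta)}|\le C\delta\eta^{-3}e^{-\theta^2/(4\eta)}.$$

The harmonic function $h=\sqrt2\cosh(\xi/2)\cos(\theta/2)/\cosh(X/2)$ is nonnegative on $\mathcal R$ and at least $1$ on its vertical sides. By the maximum principle,

$$\log|Ve^{\zeta^2/(4\eta)}|\le\log(C\delta\eta^{-3})-\frac{\theta_0^2}{4\eta}(1-h).$$

On the real segment $[-2,2]$ we have $h\le5\eta$, so $|V|\le C\delta\eta^{-3}e^{-\pi^2/(16\eta)}$ there. On the same segment $|W|\ge e^{-e^2}\delta$, by the sign and support of $w$. Since $(F_-/W)'=V/W^2$,

$$1=\frac{F_-}{W}(-2)+\int_{-2}^2\frac V{W^2}\,d\xi-\frac{F_+}{W}(2).$$

With (18), this gives $\delta\le C\eta^{-1}e^{-1/\eta}+C\eta^{-3}e^{-\pi^2/(16\eta)}$. The claim follows because $\pi^2/16<1$. ∎

Now suppose that (5) fails, with $n$ large.

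**Step 1: test plants.** Put $\sigma=\log^3n$ and

$$b(j)=\tfrac23cj^{3/2}-\sigma j,\qquad \Omega_j=e^{b'(j)}=e^{c\sqrt j-\sigma},$$

$$\epsilon_j=n^{12+9\nu}e^{-\nu c\sqrt j},\qquad \tau_j=n^{-10}/\Omega_j.$$

Fix a nonzero smooth $\psi:\mathbb R\to[0,1]$ supported in $[0,1]$. A *pulse of index $j$* is a function $\epsilon_j\psi((t-t')/\tau_j)$ with $t'\ge0$. It is allowed if $2\le j\le n$ and $\epsilon_j\le n^{-4}$.

Start from $g_j=1$ and $a_j=0$. In case (G), a pulse of index $j$ is added to $g_{j-1}$. In case (D), $\Omega_j$ times the pulse is added to $a_j$. Let $\mathcal T_r$, $r\le n^3$, be the set of plants with at most $r$ allowed pulses.

These plants are admissible. In case (G), $1\le g_j\le1+1/n$, and the Hölder constant of $g_j^{(k)}$ is at most $Cn^{15+19\nu}e^{-\nu\sigma}\le H$. In case (D), $a_j\le n^{24}e^{-\sigma}\le L$. In both cases $a_j\le\Omega_j$ and $\int_0^\infty a_j\le1$.

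**Step 2: interpolation.** For a plant in $\mathcal T_r$, let $M_j=\|x_j\|_\infty$. After the last pulse, $x_1^{(n)}=u$. Since $x_1$ and $u$ are bounded, so are the intermediate derivatives, by the Landau–Kolmogorov inequality on a half-line. Hence every $M_j$ is finite.

With $a_{n+1}=0$, the functions $\bar x_j=e^{-\int_0^ta_j}x_j$ satisfy $\dot{\bar x}_j=\bar g_j\bar x_{j+1}$, where $1/3\le\bar g_j\le3$. If $|\bar x_j(t)|=\rho$, then $\bar x_j$ keeps its sign and a modulus of at least $\rho/2$ for a time $\rho/(6M_{j+1})$. During that time, $\bar x_{j-1}$ changes by at least $\rho^2/(36M_{j+1})$. Therefore

$$M_j^2\le CM_{j-1}M_{j+1},\qquad 2\le j\le n.$$

As $M_2\ge R$, all $M_j$ are positive. Define $v_j=\log\sup_{\mathcal T_r}M_j-b(j)$. For a constant $C_0$ independent of $n$ and $r$,

$$v_{j+1}-2v_j+v_{j-1}\ge-C_0,\qquad v_1\le\sigma+C,\qquad v_2\ge2\sigma-C,\qquad v_{n+1}\le-n\sigma. \tag{19}$$

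The last inequality uses the failure of (5).

**Step 3: selection of a subsystem.** Let $\beta_r=\max_jv_j$, which is nondecreasing in $r$. The sequence $v_j+C_0j^2/2$ is convex, so (19) gives $0\le\beta_r\le Cn^2$. Thus some $r<n^3$ has $\beta_{r+1}\le\beta_r+\log2$. Fix this $r$ and put $B=e^{\beta_r}$. Every plant in $\mathcal T_{r+1}$ then satisfies

$$\|x_j\|_\infty\le2Be^{b(j)},\qquad 1\le j\le n+1. \tag{20}$$

Let $i$ maximize $v_j$. By (19), $2\le i\le n$ and

$$0\ge v_{i+1}-v_i\ge\sigma-C-C_0i.$$

Summing the second differences from the maximum also gives $v_{n+1}\ge v_i-C_0(n+1-i)^2$. Consequently,

$$i\ge\sigma/(2C_0),\qquad n+1-i\ge\sqrt{n\sigma/C_0}. \tag{21}$$

In particular, pulses of index $i$ are allowed.

Let $l$ be the equation on which such a pulse acts: $l=i-1$ in case (G), and $l=i$ in case (D). Put

$$m=\big\lceil(8/c)\sqrt l\,\log l\big\rceil,\qquad \eta=\frac c{4\sqrt{l-m}}.$$

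By (21), for large $n$ we have $l/2\le l-m$ and $l+m\le n$, and the pair $\eta,m$ meets the conditions of Lemma A.1. Moreover,

$$c\big(\sqrt i-\sqrt{l-m}\big)\le c(m+1)/\sqrt i\le9\log n. \tag{22}$$

**Step 4: one more pulse.** Choose a plant in $\mathcal T_r$ and a time $t_0$ with $|x_i(t_0)|\ge Be^{b(i)}/2$. Delete its pulses that start at or after $t_0$. By nonanticipation, $x_i(t_0)$ does not change. Let $x$ denote the resulting trajectory.

By (22), $\tau_j\le1/(n\Omega_i)$ for $j\ge l-m$. Thus no pulse acts on the equations $j\ge l-m$ after $t_1=t_0+1/(n\Omega_i)$. Add a pulse of index $i$ starting at $t_1$, and let $x^+$ be the new trajectory. It agrees with $x$ up to $t_1$.

By (20), $|\dot x_i^+|\le CB\Omega_ie^{b(i)}$. The new pulse ends within $2/(n\Omega_i)$ of $t_0$. During this pulse, $x_i^+$ therefore has one sign and $|x_i^+|\ge Be^{b(i)}/4$.

Define

$$y_j(t)=\frac{(x^+_{l+j}-x_{l+j})(t_1+t/\Omega_l)}{4Be^{b(l)}\Omega_l^{\,j}},\qquad |j|\le m.$$

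Since $b''\le2\eta$ on $[l-m,\infty)$, (20) gives $|y_j|\le e^{\eta j^2}$. These functions satisfy the equations of Lemma A.1, where $w$ is the rescaled term due to the new pulse.

This $w$ has one sign and is supported in $[0,\Omega_l\tau_i]$, where $e^{-c}n^{-10}\le\Omega_l\tau_i\le n^{-10}$. Furthermore,

$$|w(t)|\ge\frac{\epsilon_i}{16}\,\psi\Big(\frac t{\Omega_l\tau_i}\Big).$$

In case (G), this uses $e^{b(i)}\ge e^{b(l)}\Omega_l$, which follows from the convexity of $b$. Hence

$$\|w\|_1\ge C^{-1}n^{2+9\nu}e^{-\nu c\sqrt i}.$$

On the other hand, (3) gives $\pi^2/(16\eta)=\nu c\sqrt{l-m}$. Lemma A.1 and (22) yield

$$\|w\|_1\le Cn^{3/2+9\nu}e^{-\nu c\sqrt i}.$$

The two bounds contradict each other for large $n$. ∎

## Appendix B. Proof of Theorem 3.1

**Step 1: proof of (6).** The coefficient $p_j$ is the $j$th elementary symmetric function of the decreasing numbers $1/\lambda_l$. Every set of $j-1$ indices omits an index at most $j$, so $jp_j\ge p_{j-1}/\lambda_j$. Every set of $j$ indices contains an index at least $j$, so $p_j\le Np_{j-1}/\lambda_j$. This proves the first claim.

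The second claim follows from Newton's inequality

$$p_j^2\ge\Big(1+\frac1j\Big)\Big(1+\frac1{N-j}\Big)p_{j-1}p_{j+1}.$$

The third follows from $p_j\ge(\lambda_1\cdots\lambda_j)^{-1}$.

**Step 2: cancellation on the imaginary axis.** Let

$$f(t)=\tfrac12\log(1+\operatorname{sech}t)=\log(1+e^{-|t|})-\tfrac12\log(1+e^{-2|t|}).$$

This function is positive, even, unimodal and exponentially decaying, and $\int_{\mathbb R}f=2(\pi^2/12-\pi^2/48)=\pi^2/8$. For $\omega>0$ and $\xi=\log(\omega/\Lambda)$, comparison of a unimodal sum with its integral gives

$$\log\frac{p(\omega)}{|p(\mathrm i\omega)|}=\sum_{j=1}^Nf(\xi-c\sqrt j)\le f(0)+\frac2{c^2}\int_0^\infty tf(\xi-t)\,dt\le\frac{\pi^2}{4c^2}\max\{\xi,0\}+C.$$

Here $\pi^2/(4c^2)=\nu\le q$. Hence, by (6),

$$\frac{p(\omega)}{|P_i(\mathrm i\omega)|}\le C\frac{(1+\omega/\Lambda)^\nu}{(1+\omega/\omega_i)^q}\le C\Big(1+\frac{\omega_i}\Lambda\Big)^\nu\le\frac{CN^\nu}{\mu_i}. \tag{23}$$

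**Step 3: closed-loop transfer functions.** In the Laplace domain, (7) reads $sZ_i-Z_{i+1}=W_i+z_i(0)$. Inserting this in (8) and solving downward from $j=N+1$ gives

$$\frac{Z_j}{A_j}=\sum_{i=1}^N\Phi_{ji}\,\frac{W_i+z_i(0)}{A_{i+1}},\qquad \Phi_{ji}=\frac{p_{j-1}s^{j-1}}{p_is^i}\big(\mathbf 1_{j\le i}-T_i\big).$$

Since $1-T_i$ vanishes to order $i$ at zero, each $\Phi_{ji}$ is stable and strictly proper, of degree at most $N+q$.

The sequence $p_l\omega_i^l$ is largest at $l=i$. So the coefficient of $s^l$ in $P_i$ is at most $2^qp_i\omega_i^{i-l}$. At $s=\mathrm i\omega$, this gives

$$|P_i-P_i^-|\le CNp_i\omega^i\quad(\omega\le\omega_i),\qquad |P_i^-|\le CNp_i\omega^i\,\frac{\omega_i}\omega\quad(\omega\ge\omega_i).$$

Put $\rho=p_{j-1}\omega^{j-1}/(p_i\omega^i)$. From $p_{j-1}\omega^{j-1}\le p(\omega)$ and (23),

$$\rho|1-T_i|\le\frac{CN^{1+\nu}}{\mu_i}\quad(\omega\le\omega_i),\qquad \rho|T_i|\le\frac{CN^{1+\nu}}{\mu_i}\,\frac{\omega_i}\omega\quad(\omega\ge\omega_i).$$

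Two cases remain. If $j>i$ and $\omega\le\omega_i$, then $\rho\le1$. If $j\le i$ and $\omega\ge\omega_i$, then $\rho\le\omega_i/\omega$. The triangle inequality therefore gives, in all cases,

$$|\Phi_{ji}(\mathrm i\omega)|\le CN^{1+\nu}\mu_i^{-1}\min\{1,\omega_i/\omega\}. \tag{24}$$

**Step 4: peak bounds.** Let $\Phi$ be a stable, strictly proper scalar rational function of degree $d$, with impulse response $\varphi$. Then $\|\varphi\|_1$ is at most twice the sum of its Hankel singular values, each of which is at most $\|\Phi\|_\infty$ (Glover, Curtain, & Partington, 1988; Zhou, Doyle, & Glover, 1996). Thus $\|\varphi\|_1\le2d\|\Phi\|_\infty$.

Apply this to $\Phi_{ji}$ and to $s\Phi_{ji}-\varphi_{ji}(0)$, noting that $|\varphi_{ji}(0)|\le\|s\Phi_{ji}\|_\infty$. By (24),

$$\|\varphi_{ji}\|_1\le CN^{2+\nu}/\mu_i,\qquad \|\varphi_{ji}\|_\infty\le\|\dot\varphi_{ji}\|_1\le CN^{2+\nu}\omega_i/\mu_i.$$

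Summing over $i$ and using $A_{i+1}=\omega_iA_i$ proves (9). ∎

## Appendix C. Proof of Theorem 4.1

Until the last step, $C$ does not depend on $K$. The proof uses finitely many inequalities of the form $N^C\le\Lambda^{\min\{\alpha,1\}}$. Fix $K$ so that they hold, and then take $N$ large.

Both $\omega_j$ and $\mu_{j+1}/\mu_j$ increase with $j$. Hence $\varpi_j$ increases, $e^{-\nu c}\omega_j\le\varpi_j\le\omega_j$ for $j\ge1$, and

$$A_l\omega_l^{j-l}\le A_j,\qquad B_l\varpi_l^{j-l}\le B_j \tag{25}$$

for all $l\le N$ and $j\le N+1$, with equality when $j=l+1$.

**Step 1: an open-loop comparison.** Steps 1 and 2 use the original clock. Let

$$\beta=\varpi_0/N^3,\qquad G_j^0=g_1(0)\cdots g_{j-1}(0),\qquad \varsigma=\operatorname{sign}G_N^0.$$

Assumption 2.1 implies $|g_j(t)-g_j(0)|\le Ct^{\min\{\alpha,1\}}$. For $\alpha>1$, this holds because the Taylor polynomial of $g_j$ is bounded on each unit interval, which bounds its coefficients. By the choice of $K$,

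$$\beta\ge N^4/(\gamma\mu_1),\qquad |g_j(t)/g_j(0)-1|\le N^{-2}\quad(0\le t\le1/\beta).$$

Let $X$ be a finite sum of exponentials with positive coefficients and rates at least $\beta$. Suppose that $X^{(j-1)}(0)\le1/\beta$ for $j\le n$, and that $|G_N^0u-\varsigma X^{(n)}|\le1$ on $[0,T]$, where $T\le1/\beta$. We claim that on $[0,T]$,

$$|G_j^0x_j-\varsigma X^{(j-1)}|\le\tfrac14X^{(j-1)}+N^3\beta^{j-2},\qquad j\le N. \tag{26}$$

Write $E_j=G_j^0x_j-\varsigma X^{(j-1)}$ and

$$Y_j=X^{(j-1)}+N^3\beta^{j-2}e^{\beta t},\qquad \eta_j=\frac{N+1-j}{4N}.$$

Then $\dot Y_j=Y_{j+1}\ge\beta Y_j$. The bound $|E_j|<\eta_jY_j$ holds throughout for $j=N$, and at time zero for $j\le n$. While it holds for all $j$, we have $|G_j^0x_j|\le2Y_j$. Hence, for $j\le n$,

$$|\dot E_j|\le(\eta_{j+1}+2N^{-2})Y_{j+1}+\kappa^{j-1}D+2LY_j\le(\eta_{j+1}+CN^{-2})Y_{j+1}\le\eta_j\dot Y_j.$$

The strict bounds therefore persist, and they imply (26).

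**Step 2: the start-up.** Apply (26) to

$$X_0(t)=|G_N^0|\varpi_0^{-n}e^{\varpi_0t-N^2}.$$

The required initial derivatives are at most $\kappa^ne^{-N^2}$. Also $X_0(2N^2/\varpi_0)\ge1$, because $\log\varpi_0=O(\log N)$.

While the first input is applied, $|x_1-\varsigma X_0|\le(X_0+\gamma)/4$. Thus $t_1\le2N^2/\varpi_0$, $t_*\le1/\beta$, and

$$\rho:=|G_N^0|/\hat G=X_0(t_1)/\gamma\in[3/5,5/3].$$

Next, take $X=X_0+\rho Z$. By (25), $Z^{(j-1)}\le nB_je^{-N^2}$ on $[0,t_1]$, where $B_j\le e^{O(N^{3/2})}$. On $(t_1,t_*]$, (10) gives $G_N^0u=\varsigma X^{(n)}$. So (26) applies on $[0,t_*]$.

On that interval,

$$X_0^{(j-1)}\le CB_j,\qquad Z^{(j-1)}\le nB_j,\qquad N^3\beta^{j-2}\le B_j/N.$$

On $[t_*-1/\omega_i,t_*]$, the term $l=i$ of $Z$ gives $Z^{(i)}\ge B_{i+1}/e$. Consequently,

$$|G_j^0x_j|\le CNB_j\ \text{ on }[0,t_*],\qquad |G_{i+1}^0x_{i+1}|\ge B_{i+1}/C\ \text{ on }[t_*-1/\omega_i,t_*], \tag{27}$$

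for $j\le N$ and $i\le n$. Now reset the clock.

**Step 3: the initial estimates.** For intervals $I\subset J$,

$$\sup_J|\mathcal E_i(I)-g_i|\le C\Big(\frac{|J|}{|I|}\Big)^k\Big(|J|^\alpha+\|d_i/x_{i+1}\|_{L^\infty(I)}\Big). \tag{28}$$

Indeed, $\dot x_i/x_{i+1}=g_i+d_i/x_{i+1}$, and on $J$ the gain is within $C|J|^\alpha$ of a Taylor polynomial, which the fit reproduces. The fitting operator has norm at most $C$ on $L^\infty(I)$. Extending a polynomial of degree $k$ from $I$ to $J$ enlarges its supremum by at most $C(|J|/|I|)^k$.

Take $J=[-1/\omega_i,3h_i]$ for the initial polynomials, and $J=[(m-1)h_i,(m+2)h_i]$ for $Q_{i,m}$ with $m\ge2$. Each $J$ contains all times at which its polynomial is used. Call the polynomial *accurate* if it is within $\varepsilon\mu_i$ of $g_i$ on $J$.

In all cases $|J|/|I|\le4N^9$. Since $\alpha\ge\nu$, (6) gives $|J|^\alpha\le(4N^6/\Lambda)^\alpha\mu_i$. By (28) and the choice of $K$, a polynomial is accurate whenever

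$$\|d_i/x_{i+1}\|_{L^\infty(I)}\le N^C\mu_i/\Lambda. \tag{29}$$

Two consequences of (6) will be used to check this. For each fixed $C'\ge1$,

$$\frac{(C')^i}{A_{i+1}}\le\frac{CN\mu_i^2}\Lambda,\qquad \frac L{\omega_i}\le\frac{CN\mu_i}\Lambda. \tag{30}$$

The first uses $A_{i+1}\ge(\Lambda/N)^i$ and $\mu_i\ge e^{-\nu ci}$. The second uses $\nu\le1$ when $L>0$.

On the initial interval, (27) gives

$$|d_i/x_{i+1}|\le C(\kappa^iD+LNB_i)/B_{i+1}.$$

By (30), this implies (29). The initial polynomials are therefore accurate.

**Step 4: excitation by the reference.** Leibniz' rule, (25) and the bounds on $\chi$ give, for $0\le j\le N$,

$$r^{(j)}=\frac{A_{j+1}}{4N}\Big[\sum_{l=1}^n\phi_{jl}\,\chi(t/h_l)\sin\Big(\omega_lt+\frac{j\pi}2\Big)+O(N^{-2})\Big],$$

where $0<\phi_{jl}\le1$ and $\phi_{ii}=1$ for $1\le i\le n$. Thus $|r^{(j)}|\le A_{j+1}/2$. Also $r^{(j)}(0)=0$.

Take $j=i$ and a window $[(m-1)h_i,mh_i]$ with $m\ge2$. Multiply the bracket by $\sin(\omega_it+i\pi/2)$ and average over the window. The term $l=i$ contributes $\frac12+O(N^{-5})$. For $l\ne i$, (6) gives $|\omega_l\pm\omega_i|\ge\omega_i/(N+1)$. Since $\chi$ is monotone, integration by parts bounds each such term by $O(N^{-4})$.

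Hence $|r^{(i)}|\ge A_{i+1}/(12N)$ somewhere in the window. By (6), $|r^{(i+1)}|\le CN^2\omega_iA_{i+1}$. The window therefore contains an interval of length $N^{-4}/\omega_i$ on which

$$|r^{(i)}|\ge A_{i+1}/(13N). \tag{31}$$

**Step 5: accurate estimates imply tracking.** Suppose that all polynomials used on $[0,T]$ are defined and accurate. Then $|\hat g_i-g_i|\le\varepsilon\mu_i$ and $1/(2\kappa)\le|\hat g_i|\le2\kappa$. The closed loop is an ordinary differential equation with linear growth, so it has a unique solution on $[0,T]$.

Markov's inequality for the polynomials, together with (12), gives

$$|\hat g_i^{(m)}|\le|\hat g_i|\,(CN/h_i)^m,\qquad m\le N.$$

By (13), $\Theta_{jl}$ is a sum of products $\prod_{i<l}\hat g_i^{(m_i)}$ with $\sum m_i=j-l$. There are at most $N^{2(j-l)}$ of them: one chooses the $j-l$ recursion steps that differentiate, and a factor at each such step. Therefore, with $\tau=CN^{-2}$,

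$$|\Theta_{jl}|\le\tau^{j-l}|G_l|\frac{A_j}{A_l},\qquad \sum_{l\le j}\tau^{j-l}\mu_l\le2\mu_j. \tag{32}$$

At the reset time, $|G_l|\le2|G_l^0|$. So (27) and (32) give

$$|\tilde z_j(0)|\le CN\gamma\mu_jA_j\le\varepsilon\mu_jA_j,\qquad j\le N.$$

As long as $|\tilde z_j|\le N^{-2}A_j$ for all $j\le N$, we have $|z_j|\le A_j$. Induction on $j$ in (13), using (32), then gives

$$|G_jx_j|\le2A_j,\qquad |G_jx_j-r^{(j-1)}|\le CN^{-2}A_j. \tag{33}$$

By (30),

$$|G_ld_l|\le(2\kappa)^{l-1}D+2LA_l\le CN\mu_lA_{l+1}/\Lambda. \tag{34}$$

Also $|G_l(g_l-\hat g_l)x_{l+1}|\le4\kappa\varepsilon\mu_lA_{l+1}$ for $l\le n$, and this term vanishes for $l=N$. Equations (14) and (32) now yield $|w_j|\le C\varepsilon\mu_jA_{j+1}$. Theorem 3.1 gives

$$|\tilde z_j|\le CN^{3+\nu}\varepsilon A_j=CN^{-4}A_j.$$

This is strictly smaller than the assumed bound. By continuity, $|z_j|\le A_j$, (33) and (34) hold on all of $[0,T]$.

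**Step 6: tracking implies accurate estimates.** Let $T=mh_i$, $m\ge2$, be an update time, and suppose that all earlier polynomials are accurate. By (31) and (33), an interval satisfying (11) exists. On the selected interval, (11) and (34) give

$$\Big|\frac{d_i}{x_{i+1}}\Big|=\frac{|\hat g_i|\,|G_id_i|}{|G_{i+1}x_{i+1}|}\le\frac{CN^2\mu_i}\Lambda.$$

This is (29), so $Q_{i,m}$ is accurate. Each bounded interval contains finitely many update times. Induction over them shows that Step 5 applies for every $T$.

**Step 7: conclusion.** During the start-up, (27) gives $|G_j^0x_j|\le CNB_j\le A_j$. Afterwards, $|x_1|=|z_1|\le1$ and (33) holds. Thus $|x_1|\le1$ at all times, which proves (2). By (6),

$$|x_{i+1}|\le2(2\kappa)^iA_{i+1}\le2(2\kappa N^K)^i\exp\Big(c\sum_{l\le i}\sqrt l\Big).$$

Since $\sum_{l\le i}\sqrt l\le\frac23i^{3/2}+\sqrt i$ and $\frac23c=\pi/(3\sqrt\nu)$, undoing the normalization gives (16). ∎
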